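# Additive Approximation Bounds for Semidefinite Relaxation of Max-Min-Fair Multicast Beamforming with Many Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider maximizing the smallest of $M$ signal-to-interference-plus-noise ratios (SINRs) under $J$ convex homogeneous quadratic power constraints. Semidefinite relaxation (SDR) with Gaussian randomization is known to lose at most a factor $\mathcal O(M\log J)$, and each of the two factors is necessary on its own. This paper asks whether the two losses really multiply. The answer depends on the number $L$ of random samples. Let $\Lambda=\ln(eJ)$, and let $K=M$ for complex data and $K=M^2$ for real data. At confidence $1/2$, and in the worst case over instances and optimal solutions of the relaxation, the ratio of the relaxation value to the value of the best sample is $\Theta(K+\Lambda+K\Lambda/\ln(eL))$. Thus the losses multiply for a bounded number of samples, but only add once $L\ge J$. For complex data the relaxation gap is at most $M+1+\ln(M+J)$. For complex beamformers of fixed rank $r$, the worst-case gap is $\Theta(M^{1/r}\Lambda^{1-1/r}+\Lambda)$. The lower bounds use general quadratic constraints, not only per-antenna ones.**

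***Index Terms*—Approximation bound, Gaussian randomization, multicast, plank theorem, semidefinite relaxation (SDR).**

## I. Introduction

In multicast transmit beamforming, a multi-antenna transmitter sends each data stream to a group of receivers. The max-min-fair design maximizes the worst SINR. It is NP-hard, and a standard approach is to solve its SDR and keep the best of $L$ Gaussian samples [1], [2]. Besides a total power budget, a transmitter often has per-antenna limits or must protect other systems from interference [5], [6]. The number $J$ of constraints can therefore be large.

For $J=1$, Chang, Luo and Chi [4] extended the single-group analysis of [3] to SINRs. They obtained the ratios $30M$ for complex data and $80M^2$ for real data, both tight in order. For one receiver and many constraints, the ratio has order $\log J$ [9]. For general $M$ and $J$, the best published bound that we know of is the product $\mathcal O(M\log J)$ [6]–[8], which becomes $\mathcal O(\sqrt M\log J)$ for rank-two (Alamouti) beamforming [6]. All these analyses show that one sample succeeds with constant probability. The parameter $L$ serves only to raise the confidence.

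This paper asks whether the product is real, and whether $L$ can change the *order* of the ratio. We determine the worst-case ratio up to absolute constants for all $M$, $J$ and $L$, over both fields. With $L\ge J$ samples, the unmodified polynomial time procedure achieves $\mathcal O(M+\log J)$ for complex data and $\mathcal O(M^2+\log J)$ for real data. For rank two, the correct order of the gap is $\sqrt{M\ln(eJ)}+\ln(eJ)$.

The reason is that an unusually good sample is affordable. With probability about $e^{-T}$, the weakest signal is $T$ times stronger than its usual guarantee, up to a constant, for any $1\le T\le K$. On that event, the largest constraint value is still typically $\mathcal O(T+\log J)$. The first fact is beyond the reach of a union bound. We prove it by a dimension count for complex data, and by a randomized form of Bang's plank argument [10] for real data.

## II. Multicast Transmit Beamforming via Semidefinite Relaxation

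Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$. We study the fractional problem of [4] with several constraints:

$$u^\star=\max_{w\in\mathbb F^n}\ \min_{j=1,\dots,M}\frac{w^HA_jw}{w^HB_jw+1}\quad\text{s.t.}\quad w^HC_\ell w\le1,\ \ \ell=1,\dots,J.\tag{1}$$

All matrices are positive semidefinite, $A_j\neq0$, and $\sum_\ell C_\ell\succ0$. In multigroup multicast, $w$ stacks the beamformers of the groups, and $A_j$, $B_j$ describe the signal and the interference at receiver $j$. A single group corresponds to $B_j=0$. The SDR of (1) is

$$v^\star=\max_{W\succeq0}\ \min_{j=1,\dots,M}\frac{\operatorname{tr}(A_jW)}{\operatorname{tr}(B_jW)+1}\quad\text{s.t.}\quad \operatorname{tr}(C_\ell W)\le1,\ \ \ell=1,\dots,J.\tag{2}$$

Table I gives the usual procedure [4], [7]. Complex Gaussian vectors are circularly symmetric throughout.

**TABLE I. SDR Procedure for Problem (1)**

| Step | Operation |
|---|---|
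| (S1) | Compute an optimal solution $W^\star$ of (2). |
| (S2) | Draw $L$ independent centered Gaussian vectors $\xi\in\mathbb F^n$ with covariance $W^\star$. Replace each by $\xi/(\max_\ell\xi^HC_\ell\xi)^{1/2}$. |
| (S3) | Return the scaled vector with the largest objective in (1), and call this value $\hat u^\star$. |

## III. Approximation Ratio

We have $\hat u^\star\le u^\star\le v^\star$. Hence $v^\star/\hat u^\star$ bounds both the relaxation gap $v^\star/u^\star$ and the suboptimality $u^\star/\hat u^\star$. Define $\gamma_{\rm sdr}(M,J,L)$ as the infimum of all $\gamma$ such that

$$\Pr(v^\star/\hat u^\star\le\gamma)\ge1/2$$

for every $n$, every instance with $M$ receivers and $J$ constraints, and every optimal $W^\star$. Put

$$\Lambda=\ln(eJ),\qquad K=M\ \text{ if }\mathbb F=\mathbb C,\qquad K=M^2\ \text{ if }\mathbb F=\mathbb R.$$

Existing results settle the following special cases.

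### A. One Constraint or One Receiver

For $J=1$ the ratio has order $K$ [3], [4]. For $M=1$ and $B_1=0$ it has order $\Lambda$ [3], [9]. Together with the product bound, this places the general answer between $K+\Lambda$ and $K\Lambda$.

### B. Rank-One Signal Matrices

Ball's complex plank theorem [11] states that for unit vectors $g_1,\dots,g_M\in\mathbb C^n$, some unit $x$ has $|g_j^Hx|^2\ge1/M$ for all $j$. Suppose that $A_j=h_jh_j^H$, and take $g_j$ proportional to $(W^\star)^{1/2}h_j$. Then $w=(W^\star)^{1/2}x$ satisfies $ww^H\preceq W^\star$, so $v^\star/u^\star\le M$ for every $J$.

This argument says nothing about Table I. It also fails for channel correlation matrices of higher rank, where the gap can grow with $J$.

## IV. SDR Approximation Ratio for Many Constraints

*Theorem 1:* For $\mathbb F=\mathbb C$, every instance of (1) satisfies

$$v^\star/u^\star\le M+1+\ln(M+J).\tag{3}$$

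Moreover, for any $T\in(0,M]$, with probability at least $1-(1-0.63e^{-T})^L$,

$$v^\star/\hat u^\star\le M+\frac MT\bigl(2+\ln(M+J)\bigr).\tag{4}$$

*Theorem 2:* For both fields and all $M,J,L\ge1$,

$$\gamma_{\rm sdr}(M,J,L)=\Theta\!\left(K+\Lambda+\frac{K\Lambda}{\ln(eL)}\right),\tag{5}$$

with absolute constants. The worst-case relaxation gap is $\Theta(K+\Lambda)$.

The product $K\Lambda$ is thus the correct order for bounded $L$. It becomes a sum when $L\ge J^{\epsilon}$, for any fixed $\epsilon>0$. Appendix III treats beamformers of higher rank.

Three examples account for the three terms of (5). All have $B_j=0$, and receivers or constraints may be repeated to reach the numbers $M$ and $J$. We use two standard covering facts, stated for matrices for later use.

**(F1)** For all $m,r\ge1$, there are $m$ unit vectors $h_i\in\mathbb C^{r+1}$ such that

$$\min_i\|h_i^HX\|^2\le4m^{-1/r}\|X\|_F^2\quad\text{for all }X\in\mathbb C^{(r+1)\times r}.$$

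Indeed, $(1-|h^Hg|^2)^{1/2}$ is a metric on lines, and a ball of radius $\epsilon\le1$ has normalized volume $\epsilon^{2r}$. Hence there is a $2m^{-1/(2r)}$-net of at most $m$ points. Take a net point near a unit $g$ with $g^HX=0$. In $\mathbb R^2$, $m$ equally spaced lines similarly give $\min_i|h_i^Tw|^2\le4m^{-2}\|w\|^2$.

**(F2)** The unit sphere of $\mathbb F^n$ has a $1/2$-net of at most $25^n$ points. If $\|c^HX\|\le1$ for all $c$ in the net, then $X$ has spectral norm at most $2$.

*Example 1 (cf. [3]):* Let $n=2$, take $A_j=h_jh_j^H$ from (F1) with $r=1$, and impose $\|w\|^2\le2$. The matrix $W=I$ gives $v^\star\ge1$, while $u^\star\le8/K$. ■

*Example 2 (cf. [9]):* Let $J\ge25$, $n=\lfloor\log_{25}J\rfloor$ and $A_1=I/n$. Impose $|c^Hw|^2\le1$ for all $c$ in the net of (F2). Again $v^\star\ge1$, while $u^\star\le4/n$. ■

*Example 3:* Let $M,J\ge2$ and $w=(w',w'')\in\mathbb F^2\times\mathbb F^{J-1}$. Receivers $1,\dots,M-1$ have signals $|h_j^Hw'|^2$, with $h_j$ from (F1). Receiver $M$ has signal $\|w''\|^2/(J-1)$. The constraints are $\|w'\|^2\le2$ and $|w''_\ell|^2\le1$ for each $\ell$.

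Receiver $M$ shows that $v^\star\le1$, so $W^\star=I$ is optimal. A scaled sample has objective at most

$$\frac{16}{K}\cdot\frac{\|\xi'\|^2}{\max_\ell|\xi''_\ell|^2}.$$

By Lemma 1(b) below, all $L$ samples have $\|\xi'\|^2\le8\ln(10L)$ with probability at least $4/5$.

For $J$ above an absolute constant $J_0$, a standard Gaussian scalar has squared modulus above $\frac12\ln J$ with probability at least $J^{-1/2}$. After enlarging $J_0$ if necessary,

$$\Pr\bigl(\max_\ell|\xi''_\ell|^2\le\tfrac12\ln J\bigr)\le e^{-(J-1)/\sqrt J}\le\frac1{5J}.$$

So for $J\ge J_0$ and $L\le J$, with probability at least $3/5$,

$$\frac{v^\star}{\hat u^\star}\ge\frac{K\ln J}{256\ln(10L)}.\qquad■$$

### A. Proof of Theorems 1 and 2

Write $\xi=(W^\star)^{1/2}x$ with $x$ standard Gaussian. Call $x^HAx$ a *unit form* if $A\succeq0$ and $\operatorname{tr}A=1$. It has the law of $\sum_a\lambda_a\chi_a/d$. Here the $\lambda_a$ are the eigenvalues of $A$, and the $\chi_a$ are independent chi-square variables with $d$ degrees of freedom. We have $d=1$ for real data and $d=2$ for complex data.

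Define the unit forms

$$S_j=\frac{\xi^HA_j\xi}{\operatorname{tr}(A_jW^\star)},\qquad Y_j=\frac{\xi^HB_j\xi}{\operatorname{tr}(B_jW^\star)},\qquad Z_\ell=\frac{\xi^HC_\ell\xi}{\operatorname{tr}(C_\ell W^\star)}.$$

If a denominator of $Y_j$ or $Z_\ell$ vanishes, so does its numerator, and we use an arbitrary unit form instead.

Let $Z=\max_\ell Z_\ell$ and $b_j=\operatorname{tr}(B_jW^\star)$. The SINR of receiver $j$ at the scaled sample is

$$\frac{\xi^HA_j\xi}{\xi^HB_j\xi+\max_\ell\xi^HC_\ell\xi}\ge\frac{v^\star(b_j+1)S_j}{b_jY_j+Z}\ge v^\star R,\qquad R:=\min_i\frac{S_i}{\max\{Y_i,Z\}}.\tag{6}$$

It suffices to bound $R$ from below. We first record some tail estimates.

*Lemma 1:* Let $S,Y$ be unit forms in the same vector $x$, and let $t,y>0$.

(a) $\Pr(S\le t)\le(et)^{d/2}$.

(b) $\Pr(Y\ge y)\le2e^{-y/4}$, and $\Pr(S\le t,\,Y\ge y)\le2e^{-y/4}(et)^{d/2}$.

(c) If $d=2$, then $\Pr(S\ge t)\ge e^{-t}$ for $t\le1$, and $\Pr(Y\ge y)\le e^{1-y}$ for $y\ge1$.

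*Proof:* (a) We have $\mathrm Ee^{-\tau S}=\prod_a(1+2\tau\lambda_a/d)^{-d/2}\le(1+2\tau/d)^{-d/2}$. Apply Markov's inequality with $\tau=d/(2t)$.

(b) Similarly, $\mathrm Ee^{Y/4}\le(1-1/(2d))^{-d/2}\le2$, which gives the first claim. Under the law tilted by $e^{Y/4}$, the vector $x$ is centered Gaussian with covariance at least $I$. There $S$ is a unit form multiplied by a number at least $1$. By (a), $\mathrm E[e^{Y/4}\mathbf 1\{S\le t\}]\le2(et)^{d/2}$, which gives the second claim.

(c) The first bound is classical [17]. As a sum of independent exponentials, $S$ has a log-concave survival function $F$. Since $F(S)$ is uniform, Jensen's inequality gives $\ln F(1)\ge\mathrm E\ln F(S)=-1$. Concavity and $F(0)=1$ give $\ln F(t)\ge-t$ on $[0,1]$.

For the second bound, convexity gives $\Pr(Y\ge y)\le\mathrm E(Y-y+1)_+\le\mathrm E(\chi_1/2-y+1)_+=e^{1-y}$. ■

The next lemma handles the interference without losing a factor $\log M$.

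*Lemma 2:* For $t>0$ and $y\ge8d$,

$$\Pr(R\ge t/y)\ge\Pr(\min_jS_j\ge t)-\bigl(2J+4M(2et)^{d/2}\bigr)e^{-y/4}.$$

*Proof:* We have $\Pr(Z>y)\le2Je^{-y/4}$. Suppose that $\min_jS_j\ge t$ and $Z\le y$, but $R<t/y$. Then $t\le S_j<tY_j/y$ for some $j$. Hence $Y_j\ge ky$ and $S_j\le(k+1)t$ for some integer $k\ge1$.

By Lemma 1(b) and $k+1\le2^k$, this has probability at most

$$2M(et)^{d/2}\sum_{k\ge1}\bigl(2^{d/2}e^{-y/4}\bigr)^k\le4M(2et)^{d/2}e^{-y/4}.\qquad■$$

The two key lemmas bound the probability that all signals are strong at once. Their proofs are in Appendices I and II.

*Lemma 3:* For complex unit forms $S_1,\dots,S_M$ and $t>0$,

$$\Pr(\min_jS_j\ge t)\ge\prod_j\Pr(S_j\ge t).$$

*Lemma 4:* For real unit forms $S_1,\dots,S_M$ and $1\le T\le M^2$,

$$\Pr\Bigl(\min_jS_j\ge\frac{T}{100M^2}\Bigr)\ge\frac23e^{-T}.$$

Lemma 3 is a tail analogue of the moment inequalities in [13], [14]. It is proved here to keep the paper self-contained, and no priority is claimed for it.

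Its real version is false. In the real case of Example 1, with $W^\star=I$, we have $\Pr(\min_jS_j\ge t)\le e^{-M^2t/8}$. This also shows that the exponent in Lemma 4 has the right order. For rank-one forms, Kunisky [12] conjectures that this planar configuration is exactly extremal. Lemma 4 matches its exponent up to a constant in the stated range, for forms of every rank.

*Proof of Theorem 1:* Lemmas 3 and 1(c) give $\Pr(\min_jS_j\ge T/M)\ge e^{-T}$ for $0<T\le M$. Applying Lemma 1(c) to the $M+J$ forms $Y_j$ and $Z_\ell$, we get for $y\ge1$

$$\Pr\Bigl(R\ge\frac{T}{My}\Bigr)\ge e^{-T}-(M+J)e^{1-y}.\tag{7}$$

For $T=M$, the right side is positive whenever $y>M+1+\ln(M+J)$. By (6), this proves (3).

For $y=T+2+\ln(M+J)$, the right side of (7) is at least $0.63e^{-T}$. Independence of the $L$ samples proves (4). ■

*Proof of Theorem 2:* Let $1\le T\le K$ and $t=T/(100K)$. In both fields,

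$$\Pr(\min_jS_j\ge t)\ge\tfrac23e^{-T},$$

by Lemmas 3 and 1(c) or by Lemma 4. Also $4M(2et)^{d/2}\le T$. Take $y=12T+4\Lambda$ in Lemma 2. The subtracted term is at most

$$(2+T)e^{-3T-1}\le\tfrac16e^{-T}.$$

Therefore each sample has objective at least

$$\frac{v^\star}{100K(12+4\Lambda/T)}\tag{8}$$

with probability at least $\frac12e^{-T}$. The choice $T=K$ bounds the relaxation gap by $\mathcal O(K+\Lambda)$.

If $L\ge8$, choose $T=\min\{K,\ln(L/2)\}$. Each sample then succeeds with probability at least $1/L$, so some sample succeeds with probability at least $1-1/e$. The denominator in (8) is bounded by a constant times the expression in (5).

If $L<8$, choose $t$ with $M(et)^{d/2}=1/4$, and let $y=16\Lambda$. Lemma 1(a) and a union bound give $\Pr(\min_jS_j\ge t)\ge3/4$. The subtracted term in Lemma 2 is at most $4Je^{-4\Lambda}<1/4$. So a single sample achieves the ratio $y/t=\mathcal O(K\Lambda)$ with probability at least $1/2$.

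For the lower bounds, Examples 1 and 2, together with $v^\star\ge u^\star$, show that the worst-case gap is $\Omega(K+\Lambda)$. The same then holds for $\gamma_{\rm sdr}$. Example 3 supplies the last term of (5) when $M\ge2$, $J\ge J_0$ and $L\le J$. In all other cases that term is $\mathcal O(K+\Lambda)$. ■

## V. Discussions

The improvement is visible at practical sizes. Take complex data with $M=20$ and $J=100$. The rate bound of [7, Theorem 1] corresponds to the ratio $48M(\ln(3J)+1/6)$, or $37.5$ dB. By (3), the relaxation gap is at most $14.2$ dB. By (4) with $T=3$, a run with $L=100$ samples is within $18.2$ dB of $v^\star$ with probability above $0.95$. These figures are evaluations of the bounds, not simulations.

The upper bounds cover per-antenna constraints and the block diagonal matrices of multigroup multicast, but exploit neither structure. The lower bounds allow general matrices $C_\ell$, and Example 3 uses a particular optimal solution of (2). We do not determine the worst case under per-antenna constraints alone. The constants in Theorem 2 have not been optimized.

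## Appendix I. Proof of Lemma 3

The proof combines two classical tools: density functions of spaces of polynomials (see, e.g., [16]) and reduction to the diagonal [15].

Fix $\kappa>0$, and let $q=\kappa/(1+\kappa)$ and $\mathcal P=\mathbb C[z_1,\dots,z_n]$. For a finitely generated graded algebra $N$, write $H_N=\sum_m\dim(N_m)q^m$. For a homogeneous ideal $I\subseteq\mathcal P$, put

$$\mu(I)=(1-q)^n\sum_m\dim(I_m)q^m=1-(1-q)^nH_{\mathcal P/I}.$$

*Step 1: a dimension count.* We claim that

$$\mu(I\cap I')\ge\mu(I)\mu(I').\tag{9}$$

If $f$ is a linear element of $N$, then $\dim(N/fN)_m\ge\dim N_m-\dim N_{m-1}$. Hence $H_{N/fN}\ge(1-q)H_N$.

The algebra $\mathcal P/(I+I')$ is the quotient of $(\mathcal P/I)\otimes(\mathcal P/I')$ by the $n$ linear elements $z_a\otimes1-1\otimes z_a$. Therefore

$$H_{\mathcal P/(I+I')}\ge(1-q)^nH_{\mathcal P/I}H_{\mathcal P/I'},$$

that is, $1-\mu(I+I')\ge(1-\mu(I))(1-\mu(I'))$. Since $\mu(I\cap I')+\mu(I+I')=\mu(I)+\mu(I')$, this gives (9).

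*Step 2: densities.* Give $\mathcal P$ the inner product $\mathrm E[f(x)\overline{g(x)}]$. For any unitary $U$, the polynomials $(Uz)^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N^n$, form an orthonormal basis. Let $\{f_{m,i}\}_i$ be an orthonormal basis of $I_m$, and define

$$\rho_I(z)=e^{-\|z\|^2}\sum_{m,i}|f_{m,i}(z)|^2.$$

The sum over $i$ is the squared norm of evaluation at $z$ on $I_m$. It is thus independent of the basis and increasing in $I$. In particular, $0\le\rho_I\le\rho_{\mathcal P}=1$.

By homogeneity, each $f_{m,i}$ contributes $\kappa^m(1+\kappa)^{-m-n}$ to $\mathrm E\rho_I(\sqrt\kappa x)$. Hence

$$\mathrm E\rho_I(\sqrt\kappa x)=\mu(I).\tag{10}$$

*Step 3: the limit.* Write $S_j=\sum_a\lambda_{j,a}|(U_jx)_a|^2$ with $U_j$ unitary. Let $I^{(j)}$ be the span of the polynomials $(U_jz)^\beta$ with $\sum_a\lambda_{j,a}\beta_a\ge\kappa t$. This is a homogeneous ideal because $\lambda_{j,a}\ge0$.

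For fixed $x$,

$$\rho_{I^{(j)}}(\sqrt\kappa x)=\Pr\Bigl(\sum_a\lambda_{j,a}N_a\ge\kappa t\Bigr),$$

where the $N_a$ are independent Poisson variables with means $\kappa|(U_jx)_a|^2$. As $\kappa\to\infty$, this tends to $\mathbf 1\{S_j\ge t\}$ whenever $S_j\ne t$, hence for almost every $x$.

Monotonicity, (10) and repeated use of (9) give

$$\mathrm E\min_j\rho_{I^{(j)}}(\sqrt\kappa x)\ge\mu\Bigl(\bigcap_jI^{(j)}\Bigr)\ge\prod_j\mathrm E\rho_{I^{(j)}}(\sqrt\kappa x).$$

Dominated convergence completes the proof. ■

## Appendix II. Approximation Bound for the Real-Valued Problem

We prove Lemma 4 by moving a Gaussian vector $g$ to a point where all forms are large. Forms with large eigenvalues are served by Bang's choice of signs [10]. The others are served by the randomness of $g$. The following lemma shows that the first operation does not spoil the second.

*Lemma 5:* Let $s:\mathbb R^n\to\mathbb R^n$ be a Borel map with finitely many values, such that $(g-g')^T(s(g)-s(g'))\ge0$ for all $g,g'$. Let $g$ be standard Gaussian and $\phi(g)=g+s(g)$. Then for every $Q\succeq0$,

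$$\mathrm E\exp\bigl(-\tfrac12\phi(g)^TQ\,\phi(g)\bigr)\le\det(I+Q)^{-1/2}.$$

*Proof:* Let $\Psi(g)=g+Q\phi(g)=(I+Q)g+Qs(g)$. If $\Psi(g)=\Psi(g')$, then

$$g-g'=-D\bigl(s(g)-s(g')\bigr),\qquad D=(I+Q)^{-1}Q\succeq0.$$

The hypothesis forces $D(s(g)-s(g'))=0$, so $g=g'$. Thus $\Psi$ is injective. On each level set of $s$, it is affine with Jacobian $\det(I+Q)$.

Diagonalizing $Q$ and using the Cauchy–Schwarz inequality in each coordinate gives

$$\Psi(g)^T(I+Q)^{-1}\Psi(g)\le\|g\|^2+\phi(g)^TQ\,\phi(g).$$

After the substitution $z=\Psi(g)$, the expectation is therefore at most

$$\frac{(2\pi)^{-n/2}}{\det(I+Q)}\int e^{-z^T(I+Q)^{-1}z/2}\,dz=\det(I+Q)^{-1/2}.\qquad■$$

*Proof of Lemma 4:* Put $t=T/(100M^2)$ and $k=\min\{T,\sqrt M\}\ge1$. Call an eigenvalue *large* if it is at least $1/(4k)$. Let $\sigma_j$ be the sum of the large eigenvalues of $S_j$. Call $j$ *concentrated* if $\sigma_j\ge1/2$, and *diffuse* otherwise.

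*Step 1: one plank for each concentrated form.* Fix an orthonormal eigenbasis of each form. Independently for each concentrated $j$, choose a basis vector $f$ with large eigenvalue $\lambda$, with probability $\lambda/\sigma_j$. Set $p_j=\sqrt{t/\lambda}\,f$. Then

$$|p_j^Tx|\ge\|p_j\|^2\ \Longrightarrow\ S_j(x)\ge t.\tag{11}$$

Moreover, $\|p_j\|^2\le4kt$. The matrix $\mathrm E\,p_jp_j^T$ is $t/\sigma_j$ times an orthogonal projection, so it is at most $2tI$.

For $V=\sum_jp_jp_j^T$, independence gives

$$\mathrm E\|V-\mathrm EV\|_F^2\le16Mk^2t^2\le16M^2t^2.$$

We can therefore fix the $p_j$ so that $V$ has spectral norm at most $6Mt$. Every signed sum $s=\sum_j\pm p_j$ then satisfies

$$\|s\|^2\le6M^2t=0.06\,T.\tag{12}$$

Since $k\le T$, we also have

$$\sum_j\|p_j\|\le2M\sqrt{kt}\le T/5.\tag{13}$$

*Step 2: the shift.* Let $s(g)$ be the signed sum that maximizes $\|g+s\|$, with ties broken in a fixed order. Put $\phi(g)=g+s(g)$.

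Reversing one sign cannot increase the norm, so $|p_j^T\phi(g)|\ge\|p_j\|^2$. By (11), $S_j(\phi(g))\ge t$ for every concentrated $j$ and every $g$.

Adding the inequalities $\|g+s(g)\|^2\ge\|g+s(g')\|^2$ and $\|g'+s(g')\|^2\ge\|g'+s(g)\|^2$ verifies the hypothesis of Lemma 5. That hypothesis also implies that $\phi$ is injective.

*Step 3: the diffuse forms.* For $\tau>0$ and $0\le\lambda\le1/(4k)$, concavity gives

$$\ln(1+2\tau\lambda)\ge4k\lambda\ln\bigl(1+\tau/(2k)\bigr).$$

For diffuse $j$, the eigenvalues that are not large sum to more than $1/2$. So Lemma 5 yields

$$\mathrm Ee^{-\tau S_j(\phi(g))}\le\bigl(1+\tau/(2k)\bigr)^{-k}.$$

Markov's inequality with $\tau=k/t$ gives $\Pr(S_j(\phi(g))<t)\le(2et)^k$.

We claim that $M(2et)^k\le e/50$. If $k=T$, then $t\le M^{-3/2}/100$, and the claim follows from $k\ge1$. If $k=\sqrt M$, then $M(2et)^k\le k^2(e/50)^k$, which is decreasing for $k\ge1$. Hence all diffuse forms are at least $t$ at $\phi(g)$, except with probability at most $e/50$.

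*Step 4: the change of measure.* Let $G$ be the set of $g$ such that $\min_jS_j(\phi(g))\ge t$ and $\sum_j|p_j^Tg|\le4T/5$. By Steps 2 and 3, (13) and Markov's inequality,

$$\Pr(g\in G)\ge1-e/50-1/4\ge2/3.$$

On $G$, (12) gives

$$\tfrac12\bigl(\|\phi(g)\|^2-\|g\|^2\bigr)=g^Ts(g)+\tfrac12\|s(g)\|^2\le T.$$

The map $\phi$ is injective and is a translation on each of finitely many Borel sets. Thus $\phi(G)$ has Gaussian measure at least $\frac23e^{-T}$. Finally, $\phi(G)\subseteq\{\min_jS_j\ge t\}$. ■

## Appendix III. Approximation Bound for Rank-$r$ Beamforming

Replace $w$ in (1) by $X\in\mathbb C^{n\times r}$, and replace each form $w^HAw$ by $\operatorname{tr}(X^HAX)$. Call the optimal value $u_r^\star$. The relaxation is still (2), and $r=2$ is the Alamouti formulation of [6]. A sample now has $r$ independent columns with covariance $W^\star/r$, and is scaled as in Table I.

*Theorem 3:* Fix $r\ge1$. Over complex instances with $M$ receivers and $J$ constraints,

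$$\sup\frac{v^\star}{u_r^\star}=\Theta\bigl(M^{1/r}\Lambda^{1-1/r}+\Lambda\bigr),$$

with constants depending only on $r$. The best of $L\ge6J$ samples achieves a ratio of this order with probability at least $1/2$.

*Proof:* The normalized quantities $S_j,Y_j,Z_\ell$ are now averages of one unit form over $r$ independent Gaussian vectors. Inequality (6), Lemma 1(a), (b) and Lemma 2 hold with $d=2r$, by the same proofs. Lemma 3 applies in $\mathbb C^{nr}$.

Let $T=\min\{M,\Lambda\}$, and choose $t$ with $(et)^r=T/(2M)$. Then

$$\Pr(\min_jS_j\ge t)\ge\bigl(1-T/(2M)\bigr)^M\ge e^{-T}.$$

Take $y=16r+8\Lambda$. Since $T\le\Lambda\le J$, the subtracted term in Lemma 2 is at most $2^{r+2}Je^{-y/4}\le\frac12e^{-T}$.

So one sample achieves the ratio

$$y/t=e(16r+8\Lambda)(2M/T)^{1/r}$$

with probability at least $1/(2eJ)$. This ratio has the stated order, and $6J$ samples suffice.

For the lower bound, (F2) gives $\|X\|_F^2\le4r$ in Example 2, which supplies the term $\Lambda$. For the other term, let

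$$k=\min\bigl\{M,\lfloor(\log_{25}J)/(r+1)\rfloor\bigr\}.$$

Suppose first that $k\ge1$. Split $n=k(r+1)$ coordinates into $k$ blocks of size $r+1$. In each block place $m=\lfloor M/k\rfloor$ receivers from (F1), with no interference. Impose the net constraints of (F2). The matrix $W=I$ gives $v^\star\ge1$.

A feasible $X$ has $\|X\|_F^2\le4r$, so one of its blocks has squared norm at most $4r/k$. By (F1), $u_r^\star\le16r/(km^{1/r})$. Since $m\ge M/(2k)$,

$$v^\star/u_r^\star\ge M^{1/r}k^{1-1/r}/(32r).$$

If $k<M$, then $k$ has order $\Lambda$, as required. If $k=M$, then $\Lambda\ge M$, and the term $\Lambda$ already dominates.

Finally, if $k=0$, then $\Lambda$ is bounded in terms of $r$. A single block with the constraint $\|X\|_F^2\le r+1$ gives the gap $M^{1/r}/(4r+4)$. ■
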